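# The Sample Complexity of Provably Safe Motion Planning for Linear Systems Under Unknown Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much trajectory data chance-constrained motion planning requires. The system is linear and stabilized by feedback, its disturbances are bounded and of unknown distribution, and its obstacles are arbitrary sets chosen independently of the data. We give a tree-based planner that is sound for all horizons and, given enough data, probabilistically complete with respect to the true distribution. For plans with a fixed risk slack and clearance $r$ in a $p$-dimensional constraint space, it needs $O(p\ln(1/r))$ long trajectories or $O(p\ln^2(1/r))$ one-step trajectories. For every system satisfying a reachability condition and an exponential-memory condition, we prove a lower bound for all planners. For plans of length at most $\ln^2(1/r)$, the two bounds agree as $r\to0$ up to the factor $1/p_{\rm safe}$, where $p_{\rm safe}$ is the required probability of safety. We obtain the exact constant when the recorded trajectories are at least as long as the memory of the closed loop, and also when they are much shorter and $p_{\rm safe}\ge0.97$. On the same systems, planners that rely on an ambiguity tube learned independently of the environment need at least a power of $1/r$ trajectories.

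## I. Introduction

A robot that must certify a small probability of collision needs information about its disturbances. Their distribution is seldom available, so this information has to come from recorded trajectories. Recording is expensive, which makes the number of trajectories a basic measure of a planner's cost.

Gracia, Ho, Laurenti and Lahijanian [1] gave a sound and probabilistically complete planner for linear systems in this setting. It learns a Wasserstein ambiguity tube that contains the distribution of the tracking error at all times, and accepts a node only if the node is safe for every distribution in the tube. Their guarantee has two limitations. First, it requires learning a whole distribution, and their case studies use $10^8$ trajectories. Second, their completeness theorem [1, Thm. 4] assumes a plan that is safe for one Wasserstein ball containing the entire tube. That ball must contain both the initial and the long-run error distributions, so in general it does not shrink to a point as data accumulate.

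We remove both limitations and show that almost no further saving in data is possible. Suppose that some plan comes within distance $r$ of violating each constraint with probability at most $\alpha<1-p_{\rm safe}$, and that the effect of a disturbance decays like $\rho^t$. Under the assumptions of Theorem 3, the worst-case number of trajectories of length $H$ needed to find a valid plan is, up to a factor $1/p_{\rm safe}+o(1)$,
$$
\frac{p\ln(1/r)}{\mathrm{kl}(\alpha\,\|\,1-p_{\rm safe})}\,\max\Big\{1,\ \frac{\ln(1/r)}{H\ln(1/\rho)}\Big\}.
$$
Here $\mathrm{kl}$ is the binary relative entropy. Our contributions are the following.

- A planner that is sound for every horizon, and complete for the true distribution under an explicit finite-sample condition. It needs no rigid tube and no knowledge of $\alpha$ or $r$ (Theorems 1 and 2).
- A lower bound for all planners, on each system satisfying Assumption 1, that matches this planner up to the factor above (Theorem 3).
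- The exact asymptotic constant for long trajectories and, if $p_{\rm safe}\ge0.97$, for short ones (Theorem 3).
- A lower bound polynomial in $1/r$ for tube-based planners, whatever metric or radius the tube uses (Theorem 4).

### A. Related Work

Chance-constrained tree search was developed for Gaussian noise in [2] and for moment ambiguity sets in [3]. The work closest to ours is [1], whose model and error decomposition we adopt. Figueiredo et al. [4] extend the Wasserstein approach to nonlinear systems and unbounded noise, which we do not treat. Their completeness theorem uses an unbounded number of stages with growing sample sizes. Natraj et al. [5] handle unknown dynamics by conformal prediction, with a guarantee that is averaged over a distribution of tasks.

Particle estimates of collision probabilities appear in [6], [7]. Luedtke and Ahmed [8] analyze sample approximations of static chance constraints using a margin, a net and a union bound. Our basic checker applies their argument to a truncated error process. Our tree argument follows [9], and searching over state and time goes back at least to [10].

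Lower bounds for learning chance-constrained finite Markov decision processes are given in [11]. We know of no earlier lower bound for the problem of [1]. Ours embeds a random code into the closed-loop dynamics and concludes as in Wolfowitz's strong converse [12].

Reusing noise samples in many combinations to estimate the law of a linear process is an idea of [13]. The resulting estimators are U-statistics, whose concentration is studied in [14], [15]. We prove the auxiliary estimate that we need, using the conditioning technique of [16].

## II. Preliminaries

Norms are Euclidean or the induced operator norms, and $\mathrm{dist}(z,\emptyset)=\infty$. We write $\mathrm{KL}$ for relative entropy. For $0<\alpha<\delta<1$, put $a=-\ln(1-\alpha)$, $b=-\ln(1-\delta)$ and
$$
\psi(\alpha,\delta):=a\ln(a/b)-a+b .
$$
The Appendix shows that
$$
\mathrm{kl}(\alpha\|\delta)\le\psi(\alpha,\delta)\le \mathrm{kl}(\alpha\|\delta)/(1-\delta).\tag{1}
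$$

We use the following inequalities from [14].

- Let $\hat\mu$ be the average of $k$ i.i.d. $[0,1]$-valued variables with mean $\mu$. Then $\Pr[\hat\mu\le x]\le e^{-k\,\mathrm{kl}(x\|y)}$ for $x\le y\le\mu$, and $\Pr[\hat\mu\ge x]\le e^{-k\,\mathrm{kl}(x\|y)}$ for $x\ge y\ge\mu$. We call these the Chernoff bounds.
- In the same setting, $\Pr[|\hat\mu-\mu|\ge\gamma]\le2e^{-2k\gamma^2}$. This also holds for sampling without replacement, and for a $[0,1]$-valued U-statistic of order $\tau$ on $n'$ samples, with $k=\lfloor n'/\tau\rfloor$.

## III. Problem Formulation

As in [1], the system, the controller and the reference are
$$
x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad u_t=\bar u_t-K(x_t-\bar x_t),\qquad \bar x_{t+1}=A\bar x_t+B\bar u_t,
$$
where $x_t\in\mathbb R^n$ and $\bar x_0$ is given. The matrices are known, and $A_{\rm cl}:=A-BK$ has spectral radius less than one. The error $e_t:=x_t-\bar x_t$ satisfies $e_{t+1}=A_{\rm cl}e_t+Gw_t$.

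The variables $e_0\sim P_0$ and $w_0,w_1,\ldots\sim P_w$ are independent. Their laws are unknown, except that $\|e_0\|\le R_0$ and $\|w_t\|\le R_w$ for known $R_0,R_w>0$. The data are $N$ independent error trajectories $(e_0,\dots,e_H)$, with $H\ge1$.

Constraints act on an output
$$
z_t=C_xx_t+C_uu_t=\bar z_t+Me_t\in\mathbb R^p,
$$
where $\bar z_t:=C_x\bar x_t+C_u\bar u_t$ and $M:=C_x-C_uK$. We write $M_j:=MA_{\rm cl}^j$. An *environment* is a pair of Borel sets $Z_{\rm free},Z_{\rm goal}\subseteq\mathbb R^p$ chosen independently of the data. An *instance* is an environment together with $P_0$ and $P_w$. Put $\delta:=1-p_{\rm safe}\in(0,1)$.

**Problem 1 (Safe Motion Planning).** With confidence $1-\beta$, find a plan $((\bar u_t,\bar x_t))_{t=0}^T$ that is *valid*, meaning that
$$
\Pr[z_t\notin Z_{\rm free}]<\delta\quad(0\le t\le T),\qquad \Pr[z_T\notin Z_{\rm goal}]<\delta .
$$

Taking $z=(x,u)$ covers the state and control constraints of [1]. If only the position is constrained, one can take $p\in\{2,3\}$. We call the $T+2$ pairs $(Z_{\rm free},t)$ and $(Z_{\rm goal},T)$ the *constraints* of the plan. Fix a radius $D>0$ for the region to be searched.

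**Definition 1.** Let $0<\alpha<\delta$ and $0<r\le D$. A plan is an *$(\alpha,r)$-plan* if $\|\bar z_t\|\le D$ for all $t$, and $\Pr[\mathrm{dist}(z_t,Z^c)\le r]\le\alpha$ for each of its constraints $(Z,t)$.

This definition involves only the true distribution. If $Z_{\rm free}$ and $Z_{\rm goal}$ are open, continuity of measure shows that every valid plan with all $\|\bar z_t\|\le D$ is an $(\alpha,r)$-plan for some $\alpha$ and $r$.

*Overview of the Approach.* Section IV turns the data into particles that represent the error at every time. Section V uses them to test the constraints. Section VI gives the planner and the upper and lower bounds, and Section VII evaluates the finite-sample bound numerically. The proofs are collected in the Appendix.

## IV. Construction of the Particles

The data provide $N$ initial errors and $NH$ *increments* $e_{t+1}-A_{\rm cl}e_t$. These are all independent, and each increment is distributed as $Gw_0$.

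Fix a resolution $s>0$. Let $\tau=\tau(s)$ be the least positive integer with $R_w\sum_{j\ge\tau}\|M_jG\|\le s/2$. Let $\sigma=\sigma(s)$ be the least integer $\sigma\ge\tau$ with $R_0\|M_j\|\le s/2$ for all $j\ge\sigma$. By stability, both are $O(\ln(1/s))$ as $s\to0$. Define
$$
Y_t(e,g_0,\dots,g_{\tau-1}):=\mathbf 1\{t<\sigma\}\,M_te+\sum_{j<\min\{t,\tau\}}M_jg_j .
$$

**Lemma 1 (Truncation).** We have $Y_t=Y_\sigma$ for $t\ge\sigma$. When evaluated at an initial error and $\tau$ increments, all independent, $Y_t$ can be coupled with $e_t$ so that $\|Me_t-Y_t\|\le s$.

A *particle* is a tuple $(e,g_0,\dots,g_{\tau-1})$ taken from the data. We use two constructions.

- *Disjoint particles.* Form $N_s:=\min\{N,\lfloor NH/\tau(s)\rfloor\}$ tuples that share no observation. They are i.i.d.
- *Recombined particles.* Form $N$ tuples. The $i$-th consists of the $i$-th initial error and $\tau$ increments drawn uniformly without replacement from all $NH$. The draws for different $i$ are independent.

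The second construction is used only to obtain the exact constant for short trajectories.

**Lemma 2 (Recombined Particles).** Fix $0<\alpha<\alpha'<\delta\le0.03$ and put $N_b:=NH/\tau$. Let $f$ be a $\{0,1\}$-valued function of a particle, and let $\hat f$ be its average over the recombined particles. Suppose that $\tau$, $N_b$ and $N/N_b$ tend to infinity. Then, uniformly in $f$, $P_0$ and $P_w$:

(i) if $\mathbb Ef\ge\delta$, then $\Pr[\hat f\le\alpha']\le\exp(-(\psi(\alpha',\delta)-o(1))N_b)$;

(ii) if $\mathbb Ef\le\alpha$, then $\Pr[\hat f>\alpha']\le\exp(-\Omega(N_b))$.

## V. Validity Check

For $Z\in\{Z_{\rm free},Z_{\rm goal}\}$, let $\hat R_s(Z,t,\bar z)$ be the fraction of the disjoint particles for which $\mathrm{dist}(\bar z+Y_t,Z^c)\le3s$. For integers $\ell\ge1$, put
$$
s_\ell:=2^{-\ell}D,\qquad \Gamma(s):=2(\sigma(s)+1)(1+4D/s)^p,\qquad \Lambda_\ell:=\ln\frac{\ell(\ell+1)\Gamma(s_\ell)}{\beta}.
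$$
The checker *accepts* $(Z,t,\bar z)$ if $\|\bar z\|\le2D$ and, for some $\ell$ with $N_{s_\ell}\ge1$,
$$
\hat R_{s_\ell}(Z,t,\bar z)<\delta\quad\text{and}\quad N_{s_\ell}\,\mathrm{kl}\big(\hat R_{s_\ell}(Z,t,\bar z)\,\|\,\delta\big)\ge\Lambda_\ell .\tag{2}
$$
Only the finitely many levels with $\Lambda_\ell\le N\ln(1/p_{\rm safe})$ can pass. Each level takes at most $N$ distance evaluations.

**Lemma 3 (Accuracy of the Checker).**

(i) With probability at least $1-\beta$, every accepted triple satisfies $\Pr[\bar z+Me_t\notin Z]<\delta$.

(ii) Fix an $(\alpha,r)$-plan of length $T$. Let $\ell=\lceil\log_2(7D/r)\rceil$ and $s=s_\ell$. Suppose that, for some $\alpha'\in(\alpha,\delta)$,
$$
N_s\ge\max\Big\{\frac{\Lambda_\ell}{\mathrm{kl}(\alpha'\|\delta)},\ \frac{\ln(\min\{T+2,\Gamma(s)\}/\beta)}{\mathrm{kl}(\alpha'\|\alpha)}\Big\}.\tag{3}
$$
Then, with probability at least $1-\beta$, the checker accepts $(Z,t,\bar z)$ for every constraint $(Z,t)$ of the plan and every $\bar z$ with $\|\bar z-\bar z_t\|\le s$.

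Since $\mathrm{kl}(x\|y)\ge(x-y)^2/(2\max\{x,y\})$, the choice $\alpha'=(\alpha+\delta)/2$ shows that (3) holds for every $T$ as soon as $N_s\ge8\delta\Lambda_\ell/(\delta-\alpha)^2$.

## VI. The Planning Algorithm

Validity depends on time, so the planner compares only nodes of equal depth.

**Algorithm 1.** Start with the root $\bar x_0$ at depth $0$, and repeat the following steps.

1. Independently draw a depth $t\ge0$ with probability $1/((t+1)(t+2))$, and a state $x_{\rm rand}$ and a control $\bar u$ from fixed distributions of full support.
2. Let $\bar x$ be the node of depth $t$ nearest to $x_{\rm rand}$, and put $\bar z=C_x\bar x+C_u\bar u$. If there is no node of depth $t$, or $(Z_{\rm free},t,\bar z)$ is not accepted, go to the next iteration.
3. If $(Z_{\rm goal},t,\bar z)$ is accepted, return the path to $\bar x$ with final control $\bar u$. Otherwise add the child $A\bar x+B\bar u$ at depth $t+1$.

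### A. Theoretical Analysis

**Theorem 1 (Soundness).** For every instance and all $N$ and $H$, with probability at least $1-\beta$ over the data, every plan that Algorithm 1 can return is valid.

**Theorem 2 (Probabilistic Completeness).** Suppose that the instance has an $(\alpha,r)$-plan of length $T$ and that (3) holds. Then, with probability at least $1-\beta$ over the data, the probability that Algorithm 1 has not returned a plan after $k$ iterations tends to zero exponentially in $k$.

In particular, suppose the free and goal sets are open and a valid plan exists within the search radius. Then Theorem 2 applies for all sufficiently large $N$, even if $H=1$.

### B. Optimal Sample Complexity

Fix the system, the radii $D,R_0,R_w$, the levels $0<\alpha<\delta<1$, and $\beta\in(0,1/2)$. A *planner* is any measurable, possibly randomized rule that takes the environment and the data and returns a plan or nothing. It may know $\alpha$ and $r$.

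**Definition 2.** A planner is *$r$-reliable* if it has both of the following properties.

- On every instance, it returns an invalid plan with probability at most $\beta$.
- On every instance with an $(\alpha,r)$-plan of length at most $\ln^2(1/r)$, it returns a plan with probability at least $1-\beta$.

Let $N^*(r,H)$ be the least $N$ for which an $r$-reliable planner exists.

**Assumption 1.**

(i) The limit $\rho:=\lim_{j\to\infty}\|M_jG\|^{1/j}$ exists and is positive.

(ii) There are an open ball $Z_0\subset\mathbb R^p$ and a time $T_0$ such that, for all $T\ge T_0$ and $c\in Z_0$, some plan of length $T$ has $\bar z_T=c$ and all $\|\bar z_t\|\le D$.

By Gelfand's formula, (i) holds whenever $M$ is injective or $G$ is surjective, unless $M_jG$ is eventually zero. Condition (ii) holds if $(A,B)$ is controllable, $[C_x\ C_u]$ has full row rank and $D$ is large enough: steer to the origin, wait, and then steer to the target. Stability gives $\rho<1$. The *memory* of the closed loop at clearance $r$ is
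$$
\tau_r:=\ln(1/r)/\ln(1/\rho).
$$

**Theorem 3 (Sample Complexity).** Let Assumption 1 hold, and write $\mathrm{kl}=\mathrm{kl}(\alpha\|\delta)$ and $\psi=\psi(\alpha,\delta)$. As $r\to0$, for any $H=H(r)\ge1$,
$$
(1-o(1))\max\Big\{\frac1{\mathrm{kl}},\frac{\tau_r}{H\psi}\Big\}\le\frac{N^*(r,H)}{p\ln(1/r)}\le(1+o(1))\max\Big\{\frac1{\mathrm{kl}},\frac{\tau_r}{H\,\mathrm{kl}}\Big\}.\tag{4}
$$
Algorithm 1 attains the upper bound, and the two bounds differ by a factor of at most $1/p_{\rm safe}+o(1)$. Moreover:

(i) if $H\ge\tau_r$, then $N^*(r,H)\sim p\ln(1/r)/\mathrm{kl}$;

(ii) if $H=o(\tau_r)$ and $p_{\rm safe}\ge0.97$, then
$$
N^*(r,H)\sim\frac{p\,\ln^2(1/r)}{H\,\psi\,\ln(1/\rho)} .
$$

**Remark 1.** The lower bound is a worst case over environments. Its hard instances are static, and their goal sets are unions of many small balls. Simpler geometry may need less data. Outside cases (i) and (ii), we do not close the gap in (4).

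### C. The Cost of Ambiguity Tubes

Call a planner *tube-based* if it works as follows. From the data alone, it computes sets $\mathcal P_t$ of distributions on $\mathbb R^p$. For all $P_0$ and $P_w$, with probability at least $1-\beta$, the law of $Me_t$ lies in $\mathcal P_t$ for every $t$. The planner returns only plans whose constraints at each time $t$ hold for all laws in $\mathcal P_t$. The planner of [1] with its basic checker has this form, by [1, Thm. 1].

**Theorem 4 (Lower Bound for Tubes).** Let Assumption 1 hold, and put $q:=\operatorname{rank}(MA_{\rm cl}^n)$, so that $q\ge1$. There is $c_0>0$ such that, for all small $r$ and all $H$, every $r$-reliable tube-based planner has $N\ge c_0r^{-q}$.

For example, if $z=x$ and $A_{\rm cl}$ is invertible, tubes need $\Omega(r^{-n})$ trajectories of any length. Algorithm 1 needs $O(n\ln(1/r))$ long ones.

**Remark 2.** A tube is correct for all environments at once, including those chosen after seeing the data. Theorem 4 measures the cost of that property, which Problem 1 does not require. Our particles can also be reused. To cover $E$ environments chosen independently of the data, replace $\beta$ by $\beta/E$, which adds $\ln E$ to $\Lambda_\ell$.

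## VII. Evaluation

We evaluate (3) numerically and report no simulations. Take $\delta=0.01$, $\alpha=0.005$, $\beta=10^{-3}$, $D/r=1000$ and $T\le1000$. Then $\ell=13$. Suppose that $\sigma(s_\ell)\le100\le H$, so that $N_s=N$.

With $\alpha'=0.0067$, we have $\mathrm{kl}(\alpha'\|\delta)>6.2\cdot10^{-4}$ and $\mathrm{kl}(\alpha'\|\alpha)>2.6\cdot10^{-4}$. For $p=2$, we get $\Lambda_\ell<38.3$, and $N=6.2\cdot10^4$ suffices. For $p=10$, we get $\Lambda_\ell<122$, and $N=2\cdot10^5$ suffices.

The case studies of [1] use $N=10^8$ for two-dimensional tubes. This comparison is only indicative, because we do not know the values of $\alpha$ and $r$ for those benchmarks.

## VIII. Conclusion

For stabilized linear systems with bounded disturbances, a number of trajectories polylogarithmic in the inverse clearance suffices for sound and complete planning among arbitrary obstacles. Under Assumption 1, our planner is asymptotically optimal up to the factor $1/p_{\rm safe}$, while tube-based planners need polynomially many trajectories. The exact constant outside the two cases of Theorem 3 remains open.

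## Appendix

### A. Soundness and Completeness

**Proof of (1).** Both functions vanish at $\delta=\alpha$. Their derivatives in $\delta$ are $(1-\alpha/\delta)/(1-\delta)$ for $\mathrm{kl}$ and $(1-a/b)/(1-\delta)$ for $\psi$. Convexity of $x\mapsto-\ln(1-x)$ gives $a/b\le\alpha/\delta$, $b\ge\delta$ and $b-a\le(\delta-\alpha)/(1-\delta)$. Hence
$$
1-\alpha/\delta\le1-a/b\le(1-\alpha/\delta)/(1-\delta).
$$
Integrate in $\delta$, using that $1/(1-\delta)$ is increasing. ∎

**Proof of Lemma 1.** The first claim holds because $\sigma\ge\tau$. For the second, write
$$
Me_t=M_te_0+\sum_{j<t}M_jGw_{t-1-j}.\tag{5}
$$
Take $e=e_0$ and $g_j=Gw_{t-1-j}$ for $j<\min\{t,\tau\}$. The omitted initial term and the omitted part of the sum each have norm at most $s/2$. ∎

**Proof of Lemma 3.** For each $s$, fix an $s$-net of the ball of radius $2D$ with at most $(1+4D/s)^p$ points. An *index* is a triple $(Z,t,z')$ with $Z\in\{Z_{\rm free},Z_{\rm goal}\}$, $0\le t\le\sigma(s)$ and $z'$ in the net. There are at most $\Gamma(s)$ indices. Times beyond $\sigma(s)$ are represented by $\sigma(s)$.

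For an index and $j\in\{2,5\}$, let $f_j$ be the indicator of $\mathrm{dist}(z'+Y_t,Z^c)\le js$, and let $\hat f_j$ be its average over the particles. Lemma 1 and the triangle inequality give two facts. If $\|\bar z-z'\|\le s$, then
$$
\Pr[\bar z+Me_t\notin Z]\le\mathbb Ef_2,\qquad \hat f_2\le\hat R_s(Z,t,\bar z).\tag{6}
$$
If $\|\bar z_t-z'\|\le s$ and $\|\bar z-\bar z_t\|\le s$, then
$$
\hat R_s(Z,t,\bar z)\le\hat f_5,\qquad \mathbb Ef_5\le\Pr[\mathrm{dist}(z_t,Z^c)\le7s].\tag{7}
$$

(i) Consider an index at level $\ell$ with $\mathbb Ef_2\ge\delta$. By the Chernoff bound, the event that $\hat f_2<\delta$ and $N_{s_\ell}\mathrm{kl}(\hat f_2\|\delta)\ge\Lambda_\ell$ has probability at most $e^{-\Lambda_\ell}$. The total over all levels and indices is at most $\sum_\ell\beta/(\ell(\ell+1))=\beta$.

Suppose that none of these events occurs. The function $\mathrm{kl}(\cdot\|\delta)$ decreases on $[0,\delta]$. So by (6), no triple with $\|\bar z\|\le2D$ and $\Pr[\bar z+Me_t\notin Z]\ge\delta$ satisfies (2).

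(ii) Assign to each constraint of the plan an index with $\|\bar z_t-z'\|\le s$. At most $\min\{T+2,\Gamma(s)\}$ indices occur. Since $7s\le r$, each has $\mathbb Ef_5\le\alpha$ by (7). By the Chernoff bound and (3), with probability at least $1-\beta$ they all have $\hat f_5\le\alpha'$. Then (7) and (3) imply (2). Finally, $\|\bar z\|\le D+s\le2D$. ∎

**Proof of Theorem 1.** Every constraint of a returned plan has been accepted, so Lemma 3(i) applies. ∎

**Proof of Theorem 2.** Fix data for which the conclusion of Lemma 3(ii) holds. By continuity, we can choose $\varrho_T,\dots,\varrho_0>0$, in this order, with the following property. If $\|x-\bar x_t\|\le3\varrho_t$ and $\|u-\bar u_t\|\le\varrho_t$, then $\|C_xx+C_uu-\bar z_t\|\le s$ and, for $t<T$, $\|Ax+Bu-\bar x_{t+1}\|\le\varrho_{t+1}$.

Suppose the tree has a node of depth $t$ within $\varrho_t$ of $\bar x_t$. This holds initially for $t=0$. With probability at least some $\pi>0$, the same for all $t\le T$, an iteration draws depth $t$, a state within $\varrho_t$ of $\bar x_t$ and a control within $\varrho_t$ of $\bar u_t$. The selected node is then within $3\varrho_t$ of $\bar x_t$.

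If $t=T$, such an iteration returns a plan. If $t<T$, it returns a plan or creates a node of depth $t+1$ within $\varrho_{t+1}$ of $\bar x_{t+1}$. The probability of no answer after $k$ iterations is therefore at most $\Pr[\mathrm{Bin}(k,\pi)\le T]$, which decays exponentially in $k$. ∎

### B. Proof of Theorem 3

**Upper bound in (4).** For $s\in(r/14,r/7]$, Assumption 1(i) gives $\tau(s)\sim\tau_r$. Also $\Lambda_\ell\sim\ln\Gamma(s)\sim p\ln(1/r)$, whereas $\ln(T+2)=O(\ln\ln(1/r))$. For fixed $\alpha'$, condition (3) therefore holds once $N_s\ge(1+o(1))\,p\ln(1/r)/\mathrm{kl}(\alpha'\|\delta)$. Apply Theorems 1 and 2, and let $\alpha'\downarrow\alpha$.

**Upper bound in (ii).** Fix $\eta>0$, and choose $\alpha'\in(\alpha,\delta)$ with $(1+\eta)\psi(\alpha',\delta)>\psi$. Take $s=r/7$ and $N=\lceil(1+\eta)\,p\ln(1/r)\,\tau_r/(H\psi)\rceil$. Then $N_b\sim(1+\eta)\,p\ln(1/r)/\psi$ and $N/N_b=\tau(s)/H\to\infty$.

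Run Algorithm 1 with recombined particles, accepting when $\|\bar z\|\le2D$ and $\hat R_s\le\alpha'$. Relations (6) and (7) still hold. By Lemma 2(i), the probability that some invalid triple is accepted is at most $\Gamma(s)\exp(-(\psi(\alpha',\delta)-o(1))N_b)$, which tends to zero. By Lemma 2(ii), the conclusion of Lemma 3(ii) fails with probability at most $(T+2)e^{-\Omega(N_b)}$, which also tends to zero. The proof of Theorem 2 now shows that this planner is $r$-reliable for small $r$.

**Lower bound.** This bound, together with (1) and the upper bounds, gives all remaining claims. We construct $r^{-p+o(1)}$ instances that share one environment, such that a valid plan almost identifies the instance.

Fix $\alpha'\in(0,\alpha)$ and $\delta'\in(\delta,1)$, and put $a'=-\ln(1-\alpha')$ and $b'=-\ln(1-\delta')$. Then fix a sufficiently small $\varepsilon>0$. All asymptotic notation refers to $r\to0$ with these parameters fixed. Write $\tau=\tau_r$ and
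$$
t_-=\lfloor(1-\varepsilon^2)\tau\rfloor,\quad t_+=\lceil(1+\varepsilon^2)\tau\rceil,\quad L=\lceil\varepsilon^{-2}\rceil,\quad k=\lceil\tau^2\rceil,\quad J=\{j<t_-:M_jG\ne0\}.
$$
For small $r$, Assumption 1(i) has three consequences:

- $|J|=t_--O(1)$;
- $R_w\sum_{j\ge t_+}\|M_jG\|\le r$;
- the matrices $M_jG$ for $j\in J$, and $M_j$ for $j<t_-$, have norm at least $r^{1-\varepsilon^2/2}$.

For the claim about $M_j$, note that $M_j$ is never zero and $\|M_j\|\ge\|M_jG\|/\|G\|$.

*Step 1: labels.* We choose points $\xi_1,\dots,\xi_k$ of norm at most $R_0$ and $v_1,\dots,v_k$ of norm at most $R_w$, called *labels*. A *signal* is either a term $M_j\xi_i$ with $j<t_-$, whose label is $\xi_i$, or a term $M_jGv_i$ with $j\in J$, whose label is $v_i$. We require:

> (S) Every signed sum of at most $4(L+1)$ signals in which some label occurs exactly once has norm greater than $10r$.

Draw the labels independently and uniformly from their balls. For a fixed sum, condition on all labels except one that occurs exactly once. The sum then has norm at most $10r$ with probability $O(r/r^{1-\varepsilon^2/2})=O(r^{\varepsilon^2/2})$. There are only $\tau^{O(1)}$ sums, so a choice satisfying (S) exists. Fix one.

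Let $\Sigma$ be the collection of sums of at most $L+1$ signals, including the empty sum. It has $\tau^{O(1)}$ elements.

*Step 2: candidates and code.* Let $\mathcal C\subset Z_0$ be a maximal set such that
$$
\|c-c'-y\|>10r\quad\text{for all distinct }c,c'\in\mathcal C\text{ and all }y\in\Sigma+\Sigma-\Sigma-\Sigma.\tag{8}
$$
Taking $y=0$ gives $|\mathcal C|=O(r^{-p})$. By maximality, $|\mathcal C|\tau^{O(1)}$ balls of radius $10r$ cover $Z_0$. Hence $\ln|\mathcal C|\sim p\ln(1/r)$.

Given constants $0<\mu'<\mu<1$, choose sets $S_c\subset\{1,\dots,k\}$ of size $\lceil\mu k\rceil$ with $|S_c\cap S_{c'}|=(\mu^2+o(1))k$, uniformly over $c\ne c'$. Independent random sets have this property with high probability. Indeed, a given intersection deviates from its mean by $k^{0.9}$ with probability at most $2e^{-2k^{0.8}}=o(|\mathcal C|^{-2})$.

Let $\pi_c$ spread mass $\mu'$ uniformly on $S_c$ and mass $1-\mu'$ uniformly on its complement. Then
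$$
\pi_c(S_c)=\mu',\qquad \pi_c(S_{c'})=\mu+o(1)\ \ (c'\ne c),\qquad \max_i\pi_c(i)=O(1/k).\tag{9}
$$

*Step 3: instances.* The initial error is one of the $\xi_i$. Each disturbance is zero, except that with probability $1/(\varepsilon\tau)$ it is a *kick*, equal to one of the $v_i$. We define two families of instances, each indexed by $c\in\mathcal C$.

| Family | $(\mu',\mu)$ | Law of the index of $e_0$ | Law of the index of a kick | Labels *allowed* for $c$ |
|---|---|---|---|---|
| I | $(\alpha',\delta')$ | $\pi_c$ | uniform | $\xi_i$ with $i\notin S_c$ |
| II | $(\varepsilon a',\varepsilon b')$ | uniform | $\pi_c$ | $v_i$ with $i\notin S_c$ |

Let $\Sigma_c\subset\Sigma$ consist of the sums all of whose labels are allowed for $c$. Put $Z_{\rm free}=\mathbb R^p$. Let $Z_{\rm goal}$ be the union of the open balls of radius $4r$ centered at the points $c+y$, with $c\in\mathcal C$ and $y\in\Sigma_c$. All instances in one family share this environment.

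Fix a terminal time $T$, and say that $w_{T-1-j}$ has *lag* $j$. For an outcome $\omega$, let $y(\omega)$ be the sum of the signals in (5) produced by the kicks with lag in $J$, together with the signal $M_Te_0$ if $T<t_-$. Call $\omega$ *regular* if

- at most $L$ kicks have lag below $t_-$,
- these kicks have distinct labels, and
- no kick has lag in $[t_-,t_+)$.

By Markov's inequality, (9) and union bounds, these conditions fail with probabilities at most $\varepsilon$, $O(1/k)$ and $2\varepsilon+o(1)$. So an outcome is irregular with probability at most $4\varepsilon$, independently of $e_0$. For regular $\omega$, the sum $y(\omega)$ belongs to $\Sigma$, its labels are distinct, and
$$
\|z_T-\zeta-y(\omega)\|\le r,\qquad\text{where }\zeta:=\bar z_T+\mathbf 1\{T\ge t_-\}M_Te_0.\tag{10}
$$

*Step 4: instance $c$ has a short $(\alpha,r)$-plan.* Use Assumption 1(ii) to steer to $\bar z_T=c$.

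In Family I, take $T=T_0$. With probability $1-\alpha'-o(1)$, there is no kick and $e_0$ is allowed for $c$. In that case $z_T\in c+\Sigma_c$.

In Family II, take $T=\max\{t_+,\sigma(r)\}=O(\tau)$, so that $\|M_Te_0\|\le r$. A kick that is not allowed for $c$ has probability $a'/\tau$ at each step. So with probability at least $1-\alpha'-4\varepsilon-o(1)$, the outcome is regular and $y(\omega)\in\Sigma_c$. In that case $z_T$ is within $2r$ of $c+\Sigma_c$.

In both families, for small $\varepsilon$, we get $\mathrm{dist}(z_T,Z_{\rm goal}^c)\ge2r$ with probability at least $1-\alpha$.

*Step 5: a valid plan yields a short list containing $c$.* Consider any plan. The offset $\zeta$ in (10) takes at most $k$ values. Say that $c'\in\mathcal C$ *matches* a value $\zeta$ if $\|\zeta+y-c'-y'\|\le5r$ for some $y,y'\in\Sigma$. By (8), each value matches at most one candidate. The list $\mathcal L$ of matched candidates depends only on the plan, and $|\mathcal L|\le k$. We claim that the plan is invalid for instance $c$ whenever $c\notin\mathcal L$.

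If $T\ge t_-$, condition on $e_0$, so that $\zeta$ is fixed in either case. If no regular outcome reaches the goal, the goal probability is at most $4\varepsilon$. Otherwise, fix a regular outcome $\omega_0$ that reaches it. By (10), there are $c'\in\mathcal C$ and $y_0'\in\Sigma_{c'}$ with $\|\zeta+y(\omega_0)-c'-y_0'\|\le5r$. Then $c'$ matches $\zeta$, so $c'\ne c$.

Every regular outcome $\omega$ that reaches the goal satisfies the same inequality, with the same $c'$ and some $y'\in\Sigma_{c'}$. Subtracting gives
$$
\|y(\omega)-y(\omega_0)-y'+y_0'\|\le10r .
$$
By (S), every label of $y(\omega)$ is either allowed for $c'$ or occurs in $y(\omega_0)$. The probability that $y(\omega)$ shares a label with $y(\omega_0)$ is $O(1/k)$. So the goal probability is at most $4\varepsilon+o(1)$ plus the probability that all labels of $y(\omega)$ are allowed for $c'$. By (9), the latter probability is bounded as follows.

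| Family | $T<t_-$ | $T\ge t_-$ |
|---|---|---|
| I | $1-\delta'+o(1)$ | $(1-\frac1{\varepsilon\tau})^{\lvert J\rvert}\le e^{-1/(2\varepsilon)}$ |
| II | $0$ | $(1-\frac{b'+o(1)}{\tau})^{\lvert J\rvert}=(1-\delta')^{1-\varepsilon^2}+o(1)$ |

For small $\varepsilon$, the goal probability is below $1-\delta$ in all four cases, uniformly over plans. This proves the claim.

*Step 6: information.* We may reveal to the planner the kick times and all label indices in the data. Let $\mathbb P_c$ be their law in instance $c$, and let $\mathbb Q$ be the law obtained by replacing $\pi_c$ with the uniform distribution. Let $V$ be the expected number of draws from $\pi_c$. Thus $V=N$ in Family I and $V=NH/(\varepsilon\tau)$ in Family II.

Under $\mathbb P_c$, the variable $\ln(d\mathbb P_c/d\mathbb Q)$ is a sum of independent bounded terms, each of which vanishes unless a draw from $\pi_c$ occurs. Its mean is $V(\mathrm{kl}(\mu'\|\mu)+o(1))$, and its variance is $O(V)$.

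Suppose this mean is at most $(1-2\varepsilon)\ln|\mathcal C|$. By Chebyshev's inequality, $d\mathbb P_c/d\mathbb Q\le|\mathcal C|^{1-\varepsilon}$ with $\mathbb P_c$-probability $1-o(1)$. Put $\mathcal L=\emptyset$ if no plan is returned. Then
$$
\frac1{|\mathcal C|}\sum_c\mathbb P_c[c\in\mathcal L]\le o(1)+|\mathcal C|^{-\varepsilon}\sum_c\mathbb Q[c\in\mathcal L]\le o(1)+k|\mathcal C|^{-\varepsilon}=o(1).
$$
By Steps 4 and 5, the left side is at least $1-2\beta>0$ for an $r$-reliable planner. Such a planner therefore satisfies both
$$
N\ge(1-2\varepsilon-o(1))\frac{p\ln(1/r)}{\mathrm{kl}(\alpha'\|\delta')}\quad\text{and}\quad NH\ge(1-2\varepsilon-o(1))\frac{p\ln(1/r)\,\tau_r}{\mathrm{kl}(\varepsilon a'\|\varepsilon b')/\varepsilon}.
$$
As $\varepsilon\to0$, the last denominator tends to $\psi(\alpha',\delta')$. Letting $\alpha'\uparrow\alpha$ and $\delta'\downarrow\delta$ completes the proof. ∎

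### C. Proof of Theorem 4

Put $\eta=(1-2\beta)(1-\delta)/4$. Let each disturbance be zero, except that with probability $\alpha/(T_0+1)$ it is a kick, uniform on the ball of radius $R_w$.

Choose $T_1$ so that, at any time $T\ge T_1$, with probability at least $1-\eta$ some kick has a lag $j<T_1$ with $M_jG\ne0$. Then choose $\varrho\in(0,R_0]$ so small that, for each such $j$, the image of a kick under $M_jG$ falls in any given ball of radius $(\|M_{T_0}\|+1)\varrho$ with probability at most $\eta$.

Let $k=\lfloor c_1r^{-q}\rfloor$ for a small constant $c_1>0$. Draw $\xi_1,\dots,\xi_k$ independently and uniformly from the ball of radius $\varrho$, and let $P_0$ be uniform on these points. Fix $c\in Z_0$. Put $Z_{\rm free}=\mathbb R^p$, and let $Z_{\rm goal}$ be the union of the balls of radius $2r$ centered at $c+M_{T_0}\xi_i$. Steering to $c$ at time $T_0$ is an $(\alpha,r)$-plan, because no kick occurs with probability at least $1-\alpha$.

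If the initial error is instead a fresh uniform point of the ball of radius $\varrho$, then every plan reaches this goal with probability at most $2\eta$. There are two cases.

- For $T\ge T_1$, the goal lies in a ball of radius $(\|M_{T_0}\|+1)\varrho$ once $2r\le\varrho$. The bound follows from the choice of $T_1$ and $\varrho$, by conditioning on everything except the value of one kick.
- For each of the finitely many $T<T_1$, the matrix $M_T$ has rank at least $q$. The probability is therefore $O(kr^q)$, which is at most $\eta$ if $c_1$ is small.

Suppose that $N\le\eta k$. Define $P_0'$ by keeping the points $\xi_i$ that occur in the data and redrawing all the others. The pair consisting of $P_0'$ and the data has the same law as the pair consisting of $P_0$ and the data. The tube does not depend on the environment. So with probability at least $1-\beta$, it contains all the laws generated by $P_0'$ and $P_w$. On that event, any returned plan reaches $Z_{\rm goal}$ under $P_0'$ with probability greater than $1-\delta$.

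On the other hand, the goal and the returned plan are independent of the redrawn points. Averaged over those points, the goal probability under $P_0'$ is at most $N/k+2\eta\le3\eta$. By Markov's inequality, a plan is therefore returned with probability at most $\beta+3\eta/(1-\delta)<1-\beta$. The same bound holds for some fixed choice of $\xi_1,\dots,\xi_k$, which contradicts reliability. Hence $N>\eta k$. ∎

### D. Proof of Lemma 2

We first prove an inequality for Poisson vectors. Let $h(\lambda)=\lambda\ln\lambda-\lambda+1$.

**Lemma 4.** Let $\varphi:\mathbb N_0^k\to[0,1]$, and put $F(\nu)=\mathbb E\varphi(X)$, where the $X_i$ are independent Poisson variables with means $\nu_i$. Let $0<\alpha<\delta\le0.03$, $\nu_i>0$ and $\lambda_i\ge0$. If $F(\nu)\le1-\delta$ and $F((\lambda_i\nu_i)_i)\ge1-\alpha$, then $\sum_i\nu_ih(\lambda_i)\ge\psi(\alpha,\delta)$.

*Proof.* The function $\varphi$ is not constant, so $0<F<1$ whenever all the means are positive.

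*Step 1: a gradient bound.* At an arbitrary positive vector $\nu$, put $u_i=\partial_i\ln F$ and $W=\sum_i\nu_iu_i^2$. We show that
$$
W\le-\ln F\quad\text{whenever }F\ge0.97.\tag{11}
$$
Differentiating the Poisson weights gives $\mathbb E[X_i\varphi]=\nu_iF(1+u_i)$. Hence $-1\le u_i\le1/F-1<1/2$ and $\mathbb E[(X_i-\nu_i)\varphi]=\nu_iFu_i$.

The sum $\sum_iu_i(X_i-\nu_i)$ has variance $W$, and its covariance with $\varphi$ is $FW$. Since $\operatorname{Var}\varphi\le F(1-F)$, Cauchy–Schwarz gives $W\le(1-F)/F<0.031$.

Let $I=\{i:u_i\le-1/2\}$ and $m=\sum_{i\in I}\nu_i$, so that $m\le4W<0.124$. Let $\chi$ be the indicator that $X_i=0$ for all $i\in I$. Put
$$
x=\mathbb E[\varphi(1-\chi)],\qquad y=\mathbb E[(1-\varphi)\chi].
$$
Then $F=e^{-m}+x-y$ and $x\le\sum_{i\in I}\mathbb E[X_i\varphi]\le\sum_{i\in I}\nu_i(1+u_i)$. For $i\in I$, we have $u_i^2\le1-\frac32(1+u_i)$. Therefore
$$
\sum_{i\in I}\nu_iu_i^2\le m-\tfrac32x.\tag{12}
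$$

Next, let $S=\sum_{i\notin I}u_i(X_i-\nu_i)$ and $W_1=\mathbb ES^2=\sum_{i\notin I}\nu_iu_i^2$. The variable $S$ is centered and independent of $\chi$, and
$$
\mathbb ES^4=\sum_{i\notin I}\nu_iu_i^4+3W_1^2\le W_1/4+3W_1^2 .
$$
For $v\in[0,1]$, Young's inequality gives $|S|v\le S^2+v/4$ and $|S|v\le S^4/4+3v/4$. Hence
$$
FW_1=\mathbb E[S\varphi(1-\chi)]-\mathbb E[S(1-\varphi)\chi]\le mW_1+\frac x4+\frac{W_1}{16}+\frac{3W_1^2}4+\frac{3y}4 .
$$
Since $F-m-\frac1{16}-\frac34W_1>\frac34$, this yields $W_1\le x/3+y$. Adding (12) gives $W\le m+y-\frac76x$. On the other hand, $1\le e^m\le7/6$, so
$$
-\ln F-m\ge1-e^mF=e^m(y-x)\ge y-\tfrac76x .
$$
This proves (11).

*Step 2: integration.* Let $a$ and $b$ be as in Section II. Put $\vartheta=a/b$ and $\kappa=(1-\vartheta)/\ln(1/\vartheta)\in(0,1)$. Let $\lambda_i'=\max\{\lambda_i,\kappa^2\}$ and $a_1=-\ln F((\lambda_i'\nu_i)_i)$.

By (11), in the coordinates $\sqrt{\nu_i}$, the gradient of $\sqrt{-\ln F}$ has norm at most one wherever $-\ln F\le b$. So $\min\{\sqrt{-\ln F},\sqrt b\}$ is $1$-Lipschitz in these coordinates, and
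$$
\sqrt b\le\sqrt{a_1}+\Big(\sum_i\nu_i\big(1-\sqrt{\lambda_i'}\big)^2\Big)^{1/2}.
$$
Raising the means from $\lambda_i\nu_i$ to $\lambda_i'\nu_i$ adds an independent Poisson vector. Restricting to the event that this vector is zero gives $a_1\le a+\sum_i\nu_i(\lambda_i'-\lambda_i)$. We square the displayed inequality and use $(v+w)^2\le v^2/\kappa+w^2/(1-\kappa)$ to obtain
$$
b-\frac a\kappa\le\sum_i\nu_i\,\Phi(\lambda_i),\qquad
\Phi(\lambda):=\begin{cases}1-\lambda/\kappa,&\lambda\le\kappa^2,\\ (1-\sqrt\lambda)^2/(1-\kappa),&\lambda\ge\kappa^2.\end{cases}
$$
Since $(1-\vartheta)(b-a/\kappa)=\psi(\alpha,\delta)$, it remains to show that $(1-\vartheta)\Phi\le h$.

For $\lambda\le\kappa^2$, the left side equals $1-\vartheta+\lambda\ln\vartheta$. This is the tangent to the convex function $h$ at $\vartheta$, so the inequality holds there. It extends from $\lambda=\kappa^2$ to all larger $\lambda$, because by Taylor's formula in $\sqrt\lambda$ the ratio
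$$
\frac{h(\lambda)}{(1-\sqrt\lambda)^2}=4\int_0^1(1-t)\big(1+\ln(1-t+t\sqrt\lambda)\big)\,dt
$$
is increasing in $\lambda$. ∎

We now transfer Lemma 4 to product measures. Put $\psi_+(x,\delta)=\psi(\min\{x,\delta\},\delta)$, extended by continuity. It is nonincreasing in $x$. It is also convex in $x$ for $\delta\le0.03$, because $\partial_\alpha\psi$ vanishes at $\alpha=\delta$ and $\partial_\alpha^2\psi=(1/a+\ln(a/b))/(1-\alpha)^2>0$.

Let $\tau'=\tau+\tau^{2/3}$ and $\delta_\tau=\delta\Pr[\mathrm{Poisson}(\tau')\ge\tau]$, so that $\delta_\tau\to\delta$. We claim that, for all laws $P,Q$ and every $[0,1]$-valued function $\bar f$ with $\int\bar f\,dQ^{\otimes\tau}\ge\delta$,
$$
\tau'\,\mathrm{KL}(P\|Q)\ge\psi_+\Big(\int\bar f\,dP^{\otimes\tau},\ \delta_\tau\Big).\tag{13}
$$

We may assume that $P\ll Q$. On a finite alphabet, discard the letters with $Q(i)=0$, and apply Lemma 4 with $\nu_i=\tau'Q(i)$ and $\lambda_i=P(i)/Q(i)$. For a configuration with at least $\tau$ points, let $1-\varphi$ be the average of $\bar f$ over ordered $\tau$-tuples of distinct points. Otherwise let $\varphi=1$. Then
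$$
F(\tau'Q)\le1-\delta_\tau,\qquad F(\tau'P)\ge1-\int\bar f\,dP^{\otimes\tau},\qquad \sum_i\nu_ih(\lambda_i)=\tau'\,\mathrm{KL}(P\|Q),
$$
which gives (13). In general, approximate $\bar f$ in $L^1((P+Q)^{\otimes\tau})$ by functions that depend on each coordinate through a finite partition. Passing to a partition does not increase relative entropy, and $\psi_+$ is continuous, so (13) follows.

**Proof of Lemma 2.** Let $Q$ be the law of an increment, let $n'=NH$, and denote the increments by $g_1,\dots,g_{n'}$. Let $\bar f$ be $f$ averaged over the initial error. Let $U$ be the average of $\bar f$ over all ordered $\tau$-tuples of increments with distinct indices.

Given the increments, $\hat f$ is an average of $N$ i.i.d. variables with mean $U$. With $\gamma=(N_b/N)^{1/4}\to0$, we get
$$
\Pr[|\hat f-U|\ge\gamma]\le2e^{-2\sqrt{NN_b}} .
$$
This is negligible in both claims, since $\sqrt{NN_b}/N_b\to\infty$. Claim (ii) now follows from Hoeffding's inequality for $U$.

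For (i), put $\Delta=-\ln\Pr[U\le\alpha'+\gamma]$. We must show that $\Delta\ge(\psi(\alpha',\delta)-o(1))N_b$, so we may assume $\Delta\le\psi(\alpha',\delta)N_b$. From now on, condition on $U\le\alpha'+\gamma$. The increments remain exchangeable, and their joint law has relative entropy $\Delta$ with respect to $Q^{\otimes n'}$.

Let $P_j$ be the conditional law of $g_{j+1}$ given $g_1,\dots,g_j$, and let $d_j=\mathbb E\,\mathrm{KL}(P_j\|Q)$. The chain rule gives $\sum_{j<n'}d_j=\Delta$. By exchangeability and convexity, $d_j$ is nondecreasing. With $L=\lceil\sqrt{N_b}\rceil$, it follows that
$$
\tau d_{L\tau}\le\Delta/(N_b-L)=O(1).
$$
By telescoping, some $j\in\{0,\tau,\dots,(L-1)\tau\}$ satisfies $\tau(d_{j+\tau}-d_j)=O(1/L)$.

Let $\Pi$ be the conditional law of $(g_{j+1},\dots,g_{j+\tau})$ given $g_1,\dots,g_j$. All its marginals equal $P_j$, so the chain rule gives
$$
\mathbb E\,\mathrm{KL}(\Pi\|P_j^{\otimes\tau})=\sum_{i<\tau}d_{j+i}-\tau d_j=O(1/L).
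$$
By exchangeability, $\mathbb E\int\bar f\,d\Pi=\mathbb EU\le\alpha'+\gamma$. Pinsker's inequality then gives $\mathbb E\int\bar f\,dP_j^{\otimes\tau}\le\alpha'+o(1)$. Apply (13) to $P_j$, take expectations and use Jensen's inequality:
$$
\frac{\tau'}{\tau}\cdot\frac{\Delta}{N_b-L}\ge\tau'd_j\ge\psi_+(\alpha'+o(1),\delta_\tau)=\psi(\alpha',\delta)-o(1).
$$
None of the error terms depends on $f$, $P_0$ or $P_w$, so (i) follows. ∎
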